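# The Inherent Difficulty of Fair Risk Scores Without Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleinberg, Mullainathan, and Raghavan showed that an imperfect risk score can be calibrated and balanced only when groups have equal base rates. Even then, deciding whether a non-constant deterministic score qualifies is weakly NP-complete. We determine how far this hardness result can be strengthened. For an explicitly listed dataset of $N$ people, it is NP-hard to tell whether some deterministic fair score predicts almost perfectly or every such score is constant. Under the Exponential Time Hypothesis, the time required is $2^{N^{2/3\pm o(1)}}$. This holds for general datasets with two groups, and within the original model for three. When a two-group instance of the original model is given in binary over $n$ feature vectors, the time required is $2^{\Theta(n\log n)}$, so trying all partitions is essentially optimal.

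## 1 Introduction

Courts, lenders, and hospitals summarize what they know about a person in a risk score. Three requirements recur in discussions of whether such a score is fair. It should be calibrated within each group, people who turn out to be positive should get the same average score in each group, and so should people who turn out to be negative. Kleinberg, Mullainathan, and Raghavan [10] proved that these requirements conflict unless prediction is perfect or the groups have equal base rates.

**Scores that do not flip coins.** With equal base rates, giving everyone the same score is fair, and the question is whether we can do better. An institution may also insist that two people with identical records receive identical scores. It is shown in [10] that deciding whether a non-constant fair score of this kind exists is NP-complete.

That proof is a reduction from Subset Sum, which is hard only for very large numbers. Its instances therefore need probabilities specified to very high precision. The frequencies in a dataset of $N$ people, however, are fractions with denominator at most $N$. So the result leaves open whether the problem is easy on every actual dataset. It also says nothing about the case in which a highly accurate fair score is promised to exist.

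**The present work: How hard is the problem?** We show that neither restriction helps. We then give lower bounds that match simple algorithms in terms of the number of people, the number of distinct scores, and the number of feature vectors.

### 1.1 Formulating the Problem

**Datasets.** Each person has a feature vector, a group, and a positive or negative label. The people sharing a feature vector $\sigma$ form a *cell*. It contains $n_{t\sigma}$ members of group $t$, of whom $n^+_{t\sigma}$ are positive. We write $N$ for the number of people, $N_t$ for the size of group $t$, and $n$ for the number of cells.

A dataset is *homogeneous* if each cell has a rate $p_\sigma$ with $n^+_{t\sigma}=p_\sigma n_{t\sigma}$ for every $t$. This is the model of [10]. Observed data need not be homogeneous, so we consider general datasets too. Throughout, all groups have the same base rate $\rho\in(0,1)$.

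**Risk assignments.** An assignment distributes each cell over bins, and bin $b$ carries a score $v_b$. We identify bins with equal scores. The assignment is *integral* if it splits no cell, and *trivial* if it has one bin. It is *fair* if the following hold, in expectation when cells are split:

- **(A)** In each bin $b$, a $v_b$ fraction of the members of each group are positive.
- **(B)** The negative members of each group have the same average score.
- **(C)** The positive members of each group have the same average score.

**Loss.** A person with score $v$ has loss $v$ if negative and $1-v$ if positive. The loss of an assignment is the average over all people. Under (A) it equals the average of $2v(1-v)$, so it lies between $0$ and $1/2$.

### 1.2 Determining What Is Computable: Matching Bounds

The Exponential Time Hypothesis (ETH) asserts that 3-SAT requires time exponential in the number of variables [8].

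**Theorem 1.1.** *Fix $0<\delta<1/4$. Given an explicitly listed dataset with equal base rates, it is NP-hard to distinguish these cases:*

- *(Yes) Some fair integral assignment has loss at most $\delta$.*
- *(No) The only fair integral assignment is the trivial one, and its loss is at least $1/2-\delta$.*

*This holds in each setting below, even if a fair randomized assignment of loss at most $\delta$ is promised to exist. Under ETH, for every $\eta>0$, the cases cannot be distinguished in time*

1. *$2^{O(N^{1/2-\eta})}$ for homogeneous datasets with two groups;*
2. *$2^{O(N^{2/3-\eta})}$ for homogeneous datasets with three groups;*
3. *$2^{O(N^{2/3-\eta})}$ for general datasets with two groups.*

In particular, the problem of [10] is strongly NP-complete, and its minimum loss is NP-hard to approximate within any constant factor. The exponent $2/3$ cannot be raised.

**Theorem 1.2.** *For any fixed number of groups, a fair integral assignment of minimum loss can be found in time $2^{O(N^{2/3}\log N)}$. The best one with at most $B$ bins can be found in time $N^{O(B)}$.*

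The linear dependence on $B$ is also necessary (Corollary 4.1). Finally, we settle the running time for the problem as posed in [10], where the numbers may be very large.

**Theorem 1.3.** *Consider homogeneous two-group datasets with equal base rates, with counts written in binary. Under ETH, the existence of a non-trivial fair integral assignment cannot be decided in time $2^{o(n\log n)}$ times a polynomial in the input length.*

The cells have at most $n^n$ partitions, so exhaustive search matches this bound.

### 1.3 Further Related Work

Chouldechova [5] proved a parallel impossibility theorem for binary predictions. Pleiss et al. [14] and Lazar Reich and Vijaykumar [11] study what can be achieved when the conditions are relaxed. Lu, Noarov, and Roth [12] exhibit a statistical cost of determinism for calibrated multiaccuracy.

Apart from [10], the closest hardness results we know are those of Okati, Tsirtsis, and Gomez Rodriguez [13], on merging bins to obtain within-group monotonicity or calibration, and of Qiao [15], on the distance from calibration. These too start from variants of Partition or Subset Sum.

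We borrow several techniques. Section 3 uses Beneš routing [3] and Behrend's spheres [2]; see [1] for an earlier use of the latter in reductions. Bringmann, Dürr, and Węgrzycki [4] use pairs of items to pass information between bins, as we do. The counting argument in Section 4 goes back to Jarník [9]. The Appendix packs logarithmically many bits into one choice, as in [6, 16], and takes from [10] the use of a two-cell group to set a target for the other group.

## 2 From Packing to Fairness

A *packing instance* consists of integer items $(s_i,\kappa_i)$, with $s_i\ge1$ and $|\kappa_i|\le s_i$, and positive integer targets $q_1,\dots,q_J$. We require that the items sum to $(S,0)$, where $S=\sum_j q_j$, and that no value $q$ occur more than $q$ times among the targets. A *solution* partitions the items into sets $I_1,\dots,I_J$ such that $I_j$ sums to $(q_j,0)$. The instance is *flat* if every $\kappa_i$ is zero.

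**Lemma 2.1.** *Fix $\delta$ and one of the settings of Theorem 1.1. From a packing instance (flat, in setting 1) we can construct, in time polynomial in $S$, a dataset of $O(S\log(2S))$ people with these properties:*

- *It has equal base rates and a fair randomized assignment of loss at most $\delta$.*
- *If the instance has a solution, the dataset is in the Yes case, witnessed by an assignment with at most $5J+4$ bins.*
- *Otherwise it is in the No case.*

**Informal overview.** Each target is represented by two *anchor* cells with a common designated score. We arrange that the imbalance between the groups is a weighted sum of squares, which vanishes only if every anchor receives its designated score. A bin can be calibrated at that score only if it also holds item cells of the right total size.

The trivial assignment is always fair, so this identity cannot hold for every assignment. Four *heavy* cells ensure that the trivial assignment is the only exception.

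**Definitions and notation.** Under (A), the average score of the positive members of group $t$ is
$$\gamma_t=\frac1{\rho N_t}\sum_b n_{tb}v_b^2,$$
where $n_{tb}$ counts the members of group $t$ in bin $b$. The negative members average $\rho(1-\gamma_t)/(1-\rho)$. Hence, as observed in [10], a calibrated assignment is fair exactly when all the $\gamma_t$ agree.

We describe a pair of counts $(a_1,a_2)$ for groups 1 and 2 by the coordinates
$$z=a_1-a_2,\qquad m=(2a_1-a_2)/3,$$
so that $(a_1,a_2)=(3m-z,\,3m-2z)$. A cell or bin has coordinates $(z,m)$ for its people and $(z^+,m^+)$ for its positive people. Calibration of bin $b$ in these two groups says
$$z_b^+=v_bz_b,\qquad m_b^+=v_bm_b. \tag{1}$$
We will have $N_1=N_2$, so balance between them says
$$\sum_b z_bv_b^2=0. \tag{2}$$

Let $K=\lceil24/\delta\rceil$. Implied constants in this section depend only on $K$. We allow counts with bounded denominators, and multiply all counts by a constant at the end.

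**Designated scores.** Choose an integer $C\ge K$ with $C=O(\log(2S))$, large enough for what follows, and put $Q_j=Cq_j$. By the prime number theorem, the interval $[(1-2/K)Q_j,(1-1/K)Q_j]$ contains at least $Q_j/(2K\ln Q_j)\ge q_j$ primes. Choose a prime $\pi_j$ from it, using different primes for equal targets.

Set $u_j=\pi_j/Q_j$. These fractions are in lowest terms, because $Q_j/2<\pi_j<Q_j$. Hence they are distinct.

**The light cells.** We first build a homogeneous two-group dataset. Its *light* cells are as follows.

| Cell | $z$ | $m$ | Rate $p$ |
|---|---|---|---|
| item $i$ | $-4Cs_i$ | $0$ | $0$ |
| anchor $j^+$ | $(K-1)^2Q_j$ | $(K^2-1)Q_j$ | $(1+1/K)u_j$ |
| anchor $j^-$ | $(K+1)^2Q_j$ | $(K^2-1)Q_j$ | $(1-1/K)u_j$ |
| filler $(j,a)$, $1\le a\le4$ | $KQ_j$ | $KQ_j$ | $f_{ja}/(KQ_j)$ |

The fillers serve only to cancel denominators. We choose integers $(K-1)Q_j<f_{ja}\le KQ_j$ such that
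$$2K(K^2-1)\pi_j^2+\sum_{a=1}^4 f_{ja}^2\equiv0\pmod{Q_j}. \tag{3}$$
They exist by Lagrange's four-square theorem and can be found by exhaustive search.

Let $u_\sigma=u_j$ for the anchors $j^\pm$, and $u_\sigma=p_\sigma$ for a filler. From the table,
$$z_\sigma^++m_\sigma^+=2m_\sigma u_\sigma \tag{4}$$
for anchors and fillers. For items we put $u_\sigma=0$, and (4) holds with both sides zero. Summing over light cells, define
$$M_0=\sum z_\sigma,\qquad M_1=\sum z^+_\sigma,\qquad M_2=\sum m_\sigma u_\sigma^2 .$$
Each is $O(CS)$ and is a multiple of $1/K$. For $M_2$ this uses (3).

**The heavy cells.** Let $\alpha=1/2-5/K$ and $\beta=1/2-6/K$, and put
$$(\xi_1,\dots,\xi_4)=\left(\tfrac12-\alpha,\ \tfrac12-\beta,\ \tfrac12+\beta,\ \tfrac12+\alpha\right),\qquad(\zeta_1,\dots,\zeta_4)=(\beta,-\alpha,\alpha,-\beta).$$
Then $\sum_h\zeta_h\xi_h^r=0$ for $r=0,1,2$. Set $c_4=0$ and solve the Vandermonde system
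$$\sum_hc_h\xi_h^r=-M_r\qquad(r=0,1,2). \tag{5}$$
The $c_h$ are $O(CS)$ and have bounded denominators.

Let $H=\Lambda CS$, where $\Lambda$ is a sufficiently large integer depending only on $K$. Heavy cell $h$ has $m=H$, $z=\zeta_hH+c_h$, and rate $\xi_h$. For large $\Lambda$ it satisfies $|z|\le m/2$.

Every cell has $m\ge0$ and $z\le3m/2$, so all counts are nonnegative. The cases $r=0,1$ of (5) give equal group sizes and equal base rates. The light cells hold an $O(1/\Lambda)$ fraction of the population, and $\rho=1/2+O(1/\Lambda)$. So the trivial assignment has loss at least $1/2-\delta$.

**The second coordinate.** In setting 1 the construction is complete.

In setting 2, add a third group that copies group 2, except that its count in item cell $i$ is $8Cs_i+\kappa_i$. That cell still has rate zero. Since $\sum_i\kappa_i=0$, the new group has the same size and base rate as the others.

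In setting 3, leave all head counts unchanged. Add $(s_i+\kappa_i)(4,5)$ to the positive counts of item $i$, and subtract $q_j(4,5)$ from those of anchor $j^+$. Positive counts remain between zero and the head counts, and their totals do not change. The vector $(4,5)$ has $z=-1$ and $m=1$, so (4) still holds.

In all three settings, every light cell satisfies
$$(z^+_\sigma-vz_\sigma)-\theta\,(m^+_\sigma-vm_\sigma)>0\qquad\text{for }\ \tfrac1K\le v\le1-\tfrac4K,\quad|\theta|\le\tfrac12. \tag{6}$$
Indeed, in a homogeneous cell the left side is $(p_\sigma-v)(z_\sigma-\theta m_\sigma)$. For an item this equals $4Cs_iv\ge4s_i$. For anchors and fillers both factors are positive, since $p_\sigma\ge1-3/K$ and $z_\sigma>m_\sigma/2$. The change in setting 3 lowers an item's value by at most $3s_i$ and can only raise an anchor's value.

**Isolating the heavy cells.** We claim that in a non-trivial calibrated integral assignment, each heavy cell is alone in its bin.

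Consider a bin with score $v$ that contains a nonempty set $R$ of heavy cells, and let $\bar\xi$ be the mean of their rates. Dividing (1) by $H$ gives
$$v=\bar\xi+O(1/\Lambda),\qquad\sum_{h\in R}\zeta_h(\xi_h-\bar\xi)=O(1/\Lambda).$$
If $R=\{h,h'\}$, the sum is $\frac12(\zeta_h-\zeta_{h'})(\xi_h-\xi_{h'})$. If $R$ omits only $h$, it is $-\frac43\zeta_h(\xi_h-\frac12)$. These are nonzero and independent of $\Lambda$. So for large $\Lambda$ we have $|R|\in\{1,4\}$, and $v$ lies in the range of (6).

Suppose $|R|=4$. The quantities $z_\sigma^+-vz_\sigma$ sum to zero over the bin and over the whole dataset. They therefore sum to zero over the cells outside the bin, all of which are light. By (6) with $\theta=0$ there are no such cells, and the assignment is trivial.

Suppose $|R|=1$, and let $\theta$ be the heavy cell's ratio $z/m$. By (1), the left side of (6) sums to zero over the bin. The heavy cell contributes zero, so the bin has no light cell. This proves the claim.

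**The imbalance is a sum of squares.** Consider a calibrated integral assignment in which the heavy cells are alone, and let $v(\sigma)$ be the score of cell $\sigma$. For a bin of light cells, (1) and (4) give
$$z_bv_b^2=v_b(z_b^++m_b^+)-v_b^2m_b=\sum_{\sigma\in b}m_\sigma\left(u_\sigma^2-(v_b-u_\sigma)^2\right).$$
By (5), the heavy bins contribute $-M_2$ to the left side of (2). Hence
$$\sum_bz_bv_b^2=-\sum_{\text{anchors and fillers}}m_\sigma\,(v(\sigma)-u_\sigma)^2. \tag{7}$$
Items contribute nothing to this calculation, so (7) also holds if they are split among the light bins.

**From a fair assignment to a packing.** Take a non-trivial fair integral assignment. By (2) and (7), every anchor and filler receives the score $u_\sigma$. Filler scores exceed $1-1/K$. So the bin with score $u_j$ consists of the two anchors $j^\pm$ and a set $I_j$ of items.

In the homogeneous construction, the two anchors together satisfy
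$$m^+-u_jm=0,\qquad z^+-u_jz=-4Cu_jq_j .$$
Item $i$ contributes $0$ and $4Cu_js_i$ to these quantities. Thus (1) is equivalent to $\sum_{I_j}s_i=q_j$, which settles setting 1.

In setting 2, groups 2 and 3 have the same number of positives in the bin. Since $u_j>0$, calibrating group 3 as well is equivalent to $\sum_{I_j}\kappa_i=0$.

In setting 3, put $E=\sum_{I_j}(s_i+\kappa_i)-q_j$. The equations (1) become
$$E=0,\qquad 4Cu_j\Big(\sum_{I_j}s_i-q_j\Big)=E.$$

In every setting, then, the bin is calibrated at score $u_j$ exactly when $I_j$ sums to $(q_j,0)$. Since $\sum_j q_j=\sum_i s_i$ and each $s_i\ge1$, no item is left over. We have a solution.

**From a packing to a fair assignment.** Given a solution, put $I_j$ and the anchors $j^\pm$ in a bin with score $u_j$. Give each filler and heavy cell its own rate as its score. This uses at most $5J+4$ bins. The assignment is calibrated by the calculation above and balanced by (7). In setting 2, groups 2 and 3 have identical counts in every bin. The loss is at most $12/K+O(1/\Lambda)\le\delta$.

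Whether or not a solution exists, we may instead send a fraction $q_j/S$ of every item to bin $j$. That bin then receives the total $(q_j,0)$, and the same reasoning gives a fair randomized assignment of loss at most $\delta$. This completes the proof of Lemma 2.1. ∎

## 3 Packing with Small Numbers

To reach the exponent $2/3$, we need hard packing instances whose numbers are barely large enough to tell the items apart.

We start from the *Exact-One* problem. Each constraint names three Boolean variables and requires exactly one to be true, and each variable occurs in between one and five constraints. Let $\nu$ be the number of variables plus the number of constraints.

Three-coloring graphs of maximum degree four is NP-hard [7], and under ETH it requires time exponential in the number of vertices [6]. It can be written as $\sum_cx_{gc}=1$ for each vertex $g$, together with $x_{gc}+x_{hc}+y_{ghc}=1$ for each edge $gh$ and color $c$. So Exact-One is NP-hard and has no $2^{o(\nu)}$ algorithm under ETH.

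**Lemma 3.1.** *For each fixed integer $L\ge1$, Exact-One reduces in polynomial time to packing instances with $S=O(\nu^{3/2+180/L})$, and to flat instances with $S=O(\nu^{2+180/L})$.*

The proof first turns the constraints into an orientation problem on a graph in which neighboring vertices have nearly equal addresses. An item can then identify both ends of an edge at roughly the cost of one address. Implied constants in this section depend on $L$.

**An orientation problem.** Take two copies of the variable–constraint incidence graph, with edges of weight 1. If a variable occurs $d$ times, join its two copies by an edge of weight $d$, and give both copies *demand* $d$. Constraints have demand 1 in the first copy and 2 in the second. An orientation is *valid* if the weight entering each vertex equals its demand.

In a valid orientation, the copy of a variable that receives the joining edge sends out all its other edges, and the other copy receives all of its own. Call the variable true if the first copy is the sender. The constraint demands then say that each constraint has one true variable and two false ones. So valid orientations correspond to satisfying assignments.

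The graph has $2\nu$ vertices and maximum degree at most 6. Its total weight equals its total demand, both being nine times the number of constraints.

**Addresses.** Let $y=\lceil(2\nu)^{1/(2L)}\rceil$, and give the vertices distinct addresses in $[y]^{2L}$. Greedily partition the edges into 11 matchings. Each matching defines a permutation of $[y]^{2L}$ that swaps the addresses of matched vertices.

By the rearrangeability of Beneš networks [3], any permutation of $[y]^{2L}$ is a composition of $4L-1$ permutations, each of which alters only one coordinate. These can be computed in polynomial time.

For each edge of matching $a$, follow the address of one endpoint through this composition. Subdivide the edge with $4L-2$ new vertices. The $i$th has *label* $(a,i)$ and the address reached after $i$ steps. Original vertices have label $0$. The new edges keep the weight of the old edge, and the new vertices take that weight as their demand. This forces each path to be oriented consistently.

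The resulting graph $G$ has $O(\nu)$ vertices and an equivalent orientation problem, and its total weight still equals its total demand. A vertex is determined by its label and address. Adjacent addresses differ in at most one coordinate.

**Types.** Properly color the edges of $G$ with colors $1,\dots,11$. Split the address of $g$ as $x(g)=(x'(g),x''(g))$, with both halves in $[y]^L$. The *type* of $g$ records:

- its label and demand;
- the squared norms $\|x'(g)\|^2$ and $\|x''(g)\|^2$;
- the colors present at $g$ and, for each such color $c$, the difference $d_c=x(h)-x(g)$ to the neighbor $h$ along that color.

Each norm has $O(y^2)$ possible values and each difference has $O(y)$, so there are $O(y^{15})$ types. Number the types, and the unordered pairs of types, by positive integers of size $O(y^{30})$.

**Items and targets as vectors of digits.** We use *tag* digits $0,\dots,11$, one *weight* digit, and $2L$ *address* digits. Unspecified digits are zero.

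- An edge $gh$ of color $c$ gives two items. In both, tag $c$ is the number of the pair of types of $g$ and $h$, and the address digits are $x(g)+x(h)$. The weight digit is the edge's weight in one item and zero in the other.
- A vertex $g$ gives one *key* item. Its tag $0$ is the number of its type. Its first $L$ address digits are $2x'(g)$, and its last $L$ are $-\sum_{h\sim g}(x''(g)+x''(h))$.
- The target of $g$ is the sum of its key and one item from each incident edge, with the weight digit replaced by the demand of $g$.

The last $L$ digits of each target vanish, and the items and targets have the same total. A valid orientation gives a partition meeting the targets: send each key to its vertex, the weighted item of each edge to its head, and the other item to its tail.

Conversely, suppose that $\deg(g)+1$ items sum to the target of $g$. Each item has one nonzero tag, and the target has $\deg(g)+1$, so the tags match individually. The set therefore contains the key of a vertex $g^*$ of the same type as $g$. For each color $c$ at $g$, it also contains an item from a $c$-colored edge with an endpoint $g_c$ of that type.

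The address digits of this edge item are $2x(g_c)+d_c$. Comparing address digits and cancelling the $d_c$ gives
$$x'(g^*)+\sum_cx'(g_c)=(\deg(g)+1)\,x'(g),\qquad\sum_cx''(g_c)=\deg(g)\,x''(g^*).$$
In each equation all the vectors have the same norm. An average of points on a sphere lies on the sphere only if the points coincide. So each $g_c$ has the same address and label as $g^*$, and hence $g_c=g^*$.

Thus the set consists of the key of $g^*$ and one item from each edge at $g^*$, and its weights sum to the demand of $g^*$. In a partition into such sets every key is used once, so the two items of each edge go to its two endpoints. This gives a valid orientation.

**From digits to numbers.** Encode digit vectors linearly in mixed radix, giving radix $15R$ to a digit whose values on items are bounded in magnitude by $R$. Take $R=5$ for the weight digit. A sum of at most seven items differs from a target by at most $14R$ in that digit, so their encodings agree only if their digits do.

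For a flat instance, let $\phi$ encode all the digits and set $\kappa=0$. For a general instance, let $\kappa$ encode the last $L$ digits and let $\phi$ encode the rest. Let $\Phi$ bound $|\phi|$ and $|\kappa|$ over all items and targets, and put $\Gamma=\max(20\Phi,y^L)$. An item becomes $(\Gamma+\phi,\kappa)$, and the target of $g$ becomes $q_g=(\deg(g)+1)\Gamma+\phi$.

If the first coordinates of $r$ items sum to $q_g$, then $|r-\deg(g)-1|\le(r+1)/20$. Since $\deg(g)\le6$, this forces $r=\deg(g)+1$. So the numerical instance has a solution exactly when $G$ has a valid orientation.

The value $q_g$ determines the type of $g$ and $x'(g)$, so it occurs at most $y^L\le q_g$ times. The other requirements of a packing instance are immediate.

Finally, there are $O(\nu)$ items. We have $\Gamma=O(y^{2L+360})$ in the flat case and $\Gamma=O(y^{L+360})$ in the general case. Since $y^{2L}=O(\nu)$, Lemma 3.1 follows. ∎

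**Proof of Theorem 1.1.** Composing Lemmas 3.1 and 2.1 gives a polynomial-time reduction from Exact-One, which proves NP-hardness. Given $\eta$, take $L$ large. Then $N^{1/2-\eta}=o(\nu)$ in setting 1, and $N^{2/3-\eta}=o(\nu)$ in settings 2 and 3. An algorithm with the stated running time would contradict ETH. ∎

## 4 Finding the Best Integral Assignment

**Proof of Theorem 1.2.** Suppose first that there are at most $B$ bins. The *table* of a partial assignment lists the number of people and the number of positives for each bin and group. There are $N^{O(B)}$ tables. Process the cells one at a time, keeping every reachable table along with one assignment that produces it. A complete table determines whether its bins can be scored fairly, and if so determines the loss. This takes time $N^{O(B)}$.

It remains to bound $B$. A calibrated bin with $r$ people has a score in $\{0,1/r,\dots,1\}$. Scores are distinct, so only $O(N^{2/3})$ bins have at most $N^{1/3}$ people. Fewer than $N^{2/3}$ bins are larger. Thus $B=O(N^{2/3})$ always suffices. ∎

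**Corollary 4.1.** *Under ETH there is $c>0$ such that, for every sufficiently large fixed $B$, the existence of a non-trivial fair integral assignment with at most $B$ bins cannot be decided in time $O(N^{cB})$. This holds for homogeneous two-group datasets.*

**Proof.** We use [4, Lemma 4.1]. Under ETH there is $c_0>0$ such that, for every $J\ge2$, one cannot decide in time $O(T^{c_0J}2^{c_0r})$ whether a multiset of $r$ natural numbers splits into $J$ parts with prescribed sums. Here $T$ is the largest prescribed sum.

Take $J=\lfloor(B-4)/5\rfloor$. Reject if the totals disagree, discard zeros, and multiply all numbers by $J$. This gives a flat packing instance. Lemma 2.1 turns it into a dataset with $N=O(T^2)$, in time $T^{O(1)}$ with exponent independent of $J$. For large $B$ we have $B\le10J$, so the claim holds with $c=c_0/20$. ∎

When counts are written in binary, the tables are too numerous to help. Theorem 1.3 says that no method then improves substantially on trying all partitions. Its proof, given in the Appendix, forces a fair assignment to be a matching between two sets of cells and stores $\Theta(n\log n)$ bits in that matching.

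## 5 Conclusion

Equal base rates remove the logical conflict between calibration and balance, but a computational obstacle remains for scores that treat identical records identically. Suppose a hospital holds a complete table of its patients and knows that an almost perfect deterministic fair score exists. Unless P = NP, no efficient method is guaranteed to find a deterministic fair score that distinguishes any two patients.

One gap remains in our bounds. For explicitly listed datasets that are homogeneous and have exactly two groups, we place the exponent of $N$ between $1/2$ and $2/3$ but do not determine it. Our results also concern exact fairness, and it would be interesting to know the best running time for the $\varepsilon$-approximate conditions of [10].

## Appendix: Optimality of Exhaustive Search

We first show that it is hard to permute one vector so that it has a prescribed inner product with another.

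**Lemma A.1.** *From an Exact-One instance of sufficiently large size $\nu$, we can compute in time $2^{o(\nu)}$ a list of tuples $(A_1,\dots,A_k;X_1,\dots,X_k;T)$ of nonnegative $O(\nu)$-bit integers, with $2\le k=O(\nu/\log\nu)$, such that:*

- *(a) In each tuple, if $\sum_ie_iA_i=0$ for integers $|e_i|\le k$, then all $e_i$ are zero.*
- *(b) The instance is satisfiable exactly when some tuple admits a permutation $\pi$ with $\sum_iA_iX_{\pi(i)}=T$.*

**Proof.** Let $\ell=\lfloor\frac12\log_3\nu\rfloor$ and $D=\lceil\nu/\sqrt{\log\nu}\rceil$. Divide the variables, and separately the constraints, into blocks of size at most $\ell$. Number the blocks $1,\dots,k_0$, where $k_0=O(\nu/\log\nu)$.

A *variable word* is an element of $\{0,1\}^\ell$. A *constraint word* is an element of $\{0,1\}^{3\ell}$ with exactly one 1 in each of its $\ell$ triples. Each occurrence of a variable *links* a position $a$ in a variable block to a position $b$ in a constraint block. The instance is satisfiable exactly when we can give each block a word so that linked bits agree.

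Suppose there are $E_{ab}$ links with positions $(a,b)$, and number them $0,\dots,E_{ab}-1$. Assign the first $3\ell^2$ odd primes to the pairs $(a,b)$, and let $P_{ab}$ be the least power of the assigned prime that exceeds $2^{E_{ab}}$. Let $P_0$ be the least power of 2 exceeding $D^{k_0}$. The product $Q$ of these moduli has $O(\nu)$ bits.

Use the Chinese remainder theorem to define the following numbers in $[0,Q)$.

- For a word $w$, the value $X(w)$ is $0$ modulo $P_0$. Modulo $P_{ab}$, it is $w_a$ for a variable word and $w_b$ for a constraint word.
- For block $i$, the coefficient $A_i$ is $D^{i-1}$ modulo $P_0$. Modulo $P_{ab}$, it is $\pm\sum2^h$, summed over the links $h$ with positions $(a,b)$ that touch the block. The sign is positive for variable blocks and negative for constraint blocks.

If block $i$ receives the word $w^{(i)}$, then modulo $P_{ab}$,
$$\sum_{i\le k_0}A_iX(w^{(i)})\equiv\sum_h2^h\,(\text{variable bit of link }h-\text{constraint bit of link }h).$$
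The right side has magnitude less than $P_{ab}$, and vanishes only if every term does. So the left side is divisible by $Q$ exactly when all linked bits agree. It also lies between $0$ and $T_0=k_0Q^2$.

Add $k_1$ *slack* indices with coefficients $Q,QD,\dots,QD^{k_1-1}$ and allowed values $0,\dots,D-1$, where $k_1$ is least with $D^{k_1}>k_0Q$. Then $k=k_0+k_1=O(\nu/\log\nu)$, so $k<D$. The instance is satisfiable exactly when $\sum_iA_iX_i=T_0$ has a solution in which each $X_i$ is a value of the kind appropriate to index $i$.

To prove (a), reduce the relation modulo $P_0$. The sum $\sum_{i\le k_0}e_iD^{i-1}$ is divisible by $P_0$ and smaller in magnitude, so it is zero. Since $|e_i|<D$, these $e_i$ vanish. The slack coefficients are $Q$ times distinct powers of $D$, so the remaining $e_i$ vanish too.

Next we remove the restriction on kinds. Number the three kinds $0,1,2$, let $\tau_i$ be the kind of index $i$, and put $\Omega=1+T_0+Q\sum_iA_i$. Let $\mathcal L$ consist of the numbers $X+\tau\Omega$, where $X$ is a value of kind $\tau$. Set $T=T_0+\Omega\sum_i\tau_iA_i$. If elements $X_i+\tau_i'\Omega$ of $\mathcal L$ have inner product $T$ with the $A_i$, then
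$$\Omega\sum_i(\tau'_i-\tau_i)A_i=T_0-\sum_iA_iX_i .$$
The right side has magnitude less than $\Omega$, so both sides vanish, and (a) gives $\tau'_i=\tau_i$. Hence the instance is satisfiable exactly when some sequence in $\mathcal L^k$ has inner product $T$ with the $A_i$.

Finally, $|\mathcal L|\le2\sqrt\nu+D=o(\nu)$. Output one tuple for each multiset of $k$ elements of $\mathcal L$. There are at most $2^{k+|\mathcal L|}=2^{o(\nu)}$ of them. ∎

**Proof of Theorem 1.3.** We turn each tuple into a dataset with $2k+2$ cells. Let $U$ be the largest number in the tuple, and put $Z=100kU^2$ and $W=100k^2Z^2$.

Group 2 has $k$ *large* cells of weight $W$ at locations $Z+A_i$, and $k$ *small* cells of weight 1 at locations $X_j$. A cell's rate is its location divided by $2Z$. Let $\rho$ be the resulting base rate.

The *cost* of a partition of these cells is the weighted sum of squared distances from locations to their bin means. Writing $w_\sigma$ for the weights, every calibrated integral assignment satisfies
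$$\gamma_2=\frac{\sum_\sigma w_\sigma p_\sigma^2-\text{cost}/(4Z^2)}{\sum_\sigma w_\sigma p_\sigma}. \tag{8}$$
Define
$$\Theta=\frac W{W+1}\Big(\sum_i(Z+A_i)^2-2Z\sum_jX_j+\sum_jX_j^2-2T\Big),$$
and note that $0<\Theta\le2kZ^2<W/2$. Pairing large cell $i$ with small cell $\pi(i)$ for every $i$ has cost $\frac W{W+1}\sum_i(Z+A_i-X_{\pi(i)})^2$. This equals $\Theta$ exactly when $\sum_iA_iX_{\pi(i)}=T$.

We claim that every partition of cost $\Theta$ is such a pairing. The $A_i$ are distinct by (a), so a bin with two large cells costs at least $W/2$ and is excluded. A bin with large cell $i$ and $r_i$ small cells costs
$$\sum_j(Z+A_i-X_j)^2-\frac{\big(\sum_j(Z+A_i-X_j)\big)^2}{W+r_i},$$
where the sums run over its small cells. The subtracted terms total at most $(2kZ)^2/W<1$. A bin without a large cell costs at most $U^2$ per member.

Let $F$ be the set of small cells that share a bin with a large cell. Then the total cost and $\Theta$ are within $kU^2+1$ and $2kU^2+1$, respectively, of
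$$|F|Z^2+2Z\Big(\sum_ir_iA_i-\sum_{j\in F}X_j\Big)\qquad\text{and}\qquad kZ^2+2Z\Big(\sum_iA_i-\sum_jX_j\Big).$$
Both parenthesized terms have magnitude at most $kU$. By the choice of $Z$, equality forces first $|F|=k$ and then $\sum_i(r_i-1)A_i=0$. By (a), every $r_i$ equals 1, which proves the claim.

Let $\gamma$ be the value of (8) at cost $\Theta$. Since $\Theta$ is positive and smaller than the cost of the one-bin partition, $\rho<\gamma<1$. Give group 1 two cells of its own: a fraction $\rho/\gamma$ of the group has rate $\gamma$, and the rest has rate $0$. The base rates are equal, and clearing denominators gives integer counts with polynomially many bits.

If a fair integral assignment puts these two cells together, then $\gamma_2=\gamma_1=\rho$. The scores in both groups then have mean $\rho$ and variance zero, so the assignment is trivial. If a calibrated integral assignment separates them, then $\gamma_1=\gamma$, and by (8) it is fair exactly when its partition of group 2 has cost $\Theta$. Thus a non-trivial fair integral assignment exists exactly when the tuple admits the required permutation.

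Since $n=O(\nu/\log\nu)$, running a $2^{o(n\log n)}$ algorithm on every tuple would solve Exact-One in time $2^{o(\nu)}$, contradicting ETH. ∎
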